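# A SQUARE-ROOT LAW FOR MASKED DIFFUSION: APPROXIMATE UNMASKING OF ALL FERROMAGNETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked model saves evaluations by committing many coordinates at once, at the price of ignoring their dependence. For a ferromagnetic Ising model on $n$ spins, the number of rounds needed for exact sampling is the tree depth of the graph, which can be $n$. We determine the worst-case cost when a small error is allowed. For every ferromagnet, on any graph, at any temperature and with any fields, some deterministic value-adaptive planner has forward Kullback–Leibler (KL) divergence $O(n\log^{12}(2R)/R^2)$ after $R$ rounds. Thus $\widetilde O(\sqrt{n/\varepsilon})$ rounds suffice for error $\varepsilon$. A lower bound of order $n/R^2$ matches this up to the logarithms, and up to a constant when local fields are bounded. The upper bound holds for every totally positive binary law with full support, so hidden spins are allowed. A randomized version finds its blocks from the exact one-coordinate conditionals alone, with $O(\log^2(2R))$ model calls per round. The proof shows that revealing a random sample of spins bounds the response of the others to extreme pinning. No separators or correlation decay are assumed.

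## 1 INTRODUCTION

In one round of masked generation, a model reports the conditional law of each hidden coordinate. A planner then selects a block, whose coordinates are drawn independently and never changed. Larger blocks save rounds but discard more dependence. For general binary targets of length $n$, random orders give KL error $O(n/R)$ after $R$ rounds (Li & Cai, 2025; Chen et al., 2026). At constant total error, this guarantee still requires linearly many rounds.

Anonymous (2027) solved the zero-error problem for ferromagnetic Ising models. The optimal round count is the tree depth of the interaction graph, and deterministic adaptation to sampled values does not reduce it. Tree depth is linear on complete graphs and on bounded-degree expanders. However, the uniform error bound proved below that threshold is exponentially small in $n$. It leaves open whether any ferromagnet is close to sequential at a fixed accuracy.

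We show that none is. The sign of the interactions alone improves the error from $n/R$ to essentially $n/R^2$.

The paper makes three contributions:

1. **A universal upper bound.** Every ferromagnet, and every totally positive binary law with full support, can be unmasked to KL error $\varepsilon$ in $\widetilde O(\sqrt{n/\varepsilon})$ rounds on every trajectory.
2. **A matching lower bound.** For ferromagnets with bounded local fields, the worst-case error of the best deterministic $R$-round planner is $\Theta(n/R^2)$ throughout $1\le R\le n/2$.
3. **Planning without the graph.** The upper bound is attained with $\widetilde O(\sqrt{n/\varepsilon})$ model calls in total, including those used to discover the blocks.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the results, and Section 5 compares them with known cases. The appendices contain the complete proofs.

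## 2 RELATED WORK

**Error of parallel schedules.** The error of a deterministic planner is the accumulated total correlation of its blocks (Ben-Hamu et al., 2025). For random orders it is controlled by information profiles and by total or dual total correlation (Li & Cai, 2025; Lavenant & Zanella, 2025; Chen et al., 2026). Both correlations can be linear in $n$ for a ferromagnet. Mixing over random orders can reduce the error below its average over orders (Wu, 2026; Li et al., 2026).

**Optimal round counts.** Wen et al. (2026a) determine optimal deterministic round counts for several families, including binary laws that need $\Theta(n/\log n)$ rounds. The closest result to ours concerns the leaves of broadcast trees, where Wen et al. (2026b) find an exponent that rises to $1/2$ at the reconstruction threshold. Their proofs use the tree structure. Our theorem shows that $1/2$ is the ceiling for all ferromagnets.

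**Probing and parallel oracles.** PUNT tests blocks through hypothetical reveals (Azangulov et al., 2026). Kawata et al. (2026) prove a sublinear bound on total calls, with exponent above $2/3$, for hidden forests under regularity conditions. They allow large alphabets and inexact oracles, which we do not. Arbitrary laws can be sampled in $\widetilde O(\sqrt n)$ adaptive stages using rejection and nearly linearly many contexts (Anari et al., 2025). A quadratic speedup by rejection is also known for determinantal laws (Anari et al., 2023). These two samplers lie outside the independent-commit model.

**Pinning and positive dependence.** That random reveals reduce average correlations is the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Barbier et al. (2019) combine concentration of magnetization with correlation inequalities to control overlaps in ferromagnets. We use an exponential-moment form of these ideas. We also borrow the comparison with extreme configurations from monotone coupling (Propp & Wilson, 1996), and an amplification argument from Bollobás & Thomason (1987).

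**The remaining question.** Small average pair correlations do not certify a large block, because its coordinates can interact at higher order. We need to control every assignment to a block, including very unlikely ones, and to find such blocks with few calls.

## 3 FACTORIZED UNMASKING AND POSITIVE DEPENDENCE

### 3.1 Planners and Their KL Cost

Let $X\sim\mu$ have full support on $\{0,1\}^V$, with $|V|=n$. Logarithms are natural unless marked, and $H$ is binary entropy. A *boundary* $(S,x_S)$ records the revealed coordinates and their values. At the current boundary, write
$$m_i=\mu(X_i=1\mid x_S).$$
For unrevealed $i$, its odds are $o_i=m_i/(1-m_i)$. A *model call* returns all the $m_i$ at one boundary, which may be hypothetical.

A deterministic value-adaptive planner chooses a block $B\subseteq V\setminus S$ from the boundary. It *commits* $B$ by drawing independent $\mathrm{Bernoulli}(m_i)$ values, which are final. A randomized planner also uses an independent seed $\omega$. We write $\nu_\omega$ for its output law given the seed.

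For analysis we use the *reference run*, in which committed values are read from a sample $X\sim\mu$ independent of $\omega$. Fix an order on $V$. When $B$ is committed at $(S,x_S)$, the *cost* of $i\in B$ is the mutual information
$$\iota_i=I\big(X_i;X_{\{j\in B:\,j<i\}}\mid X_S=x_S\big)\le H(m_i)\le 1 .$$

**Proposition 1** (Cost identity; Ben-Hamu et al., 2025)**.** *In the reference run, the law of $X$ given the history is $\mu(\cdot\mid x_S)$, and*
$$\mathbb E_\omega D_{\rm KL}(\mu\|\nu_\omega)=\mathbb E\sum_{i\in V}\iota_i. \tag{1}$$

In particular, each $m_i$ is a martingale along the reference run.

### 3.2 Ferromagnets and Extreme Pinnings

The law $\mu$ is *totally positive* (MTP2) if $\mu(x\wedge y)\mu(x\vee y)\ge\mu(x)\mu(y)$ for all $x,y$. With $\sigma_i=2x_i-1$, this includes every Ising law
$$\mu(x)\propto\exp\Big(\sum_i h_i\sigma_i+\sum_{\{i,j\}}J_{ij}\sigma_i\sigma_j\Big),\qquad J_{ij}\ge0,\quad h_i\in\mathbb R.$$
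We use three standard facts (Fortuin et al., 1971; Karlin & Rinott, 1980).

- MTP2 is preserved by conditioning on coordinate values, by taking marginals, and by complementing all bits.
- Nondecreasing functions of $X$ have nonnegative covariance (the FKG inequality).
- The probability $\mu(X_i=1\mid x_S)$ is nondecreasing in $x_S$.

The *width* $b(\mu)$ is the maximum of $\frac12|\log o_i|$ over all boundaries and unrevealed $i$. For the Ising law it equals $\max_i(|h_i|+\sum_jJ_{ij})$.

Fix a boundary, a set $C$ of unrevealed coordinates and an unrevealed $i\notin C$. Let $m_i(y_C)$ be the marginal of $i$ after also pinning $X_C=y_C$.

**Definition 1** (Gaps)**.** *The gaps of $i$ with respect to $C$ are*
$$g_i^1(C)=\frac{m_i(\mathbf 1_C)-m_i}{1-m_i},\qquad g_i^0(C)=\frac{m_i-m_i(\mathbf 0_C)}{m_i}.$$

For $C'\subseteq C$, any $m_i(y_{C'})$ is an average of values $m_i(y_C)$. Hence
$$m_i(\mathbf 0_C)\le m_i(y_{C'})\le m_i(\mathbf 1_C). \tag{2}$$
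Both gaps therefore lie in $[0,1]$ and are nondecreasing in $C$. A *$p$-sample* of a set keeps each element independently with probability $p$.

## 4 THE SQUARE-ROOT LAW

### 4.1 Matching Bounds

**Theorem 1** (Universal upper bound)**.** *There is a universal constant $K$ with the following property. Let $\mu$ be a full-support MTP2 law on $\{0,1\}^n$, let $R\ge1$ be an integer, and put $L=\lceil3\log_2(2R)\rceil$. There is a randomized planner, accessing $\mu$ only through model calls, that always uses at most $R$ rounds and $O(R\log^2(2R))$ calls and satisfies*
$$\boxed{\ \mathbb E_\omega D_{\rm KL}(\mu\|\nu_\omega)\le K L^{12}\,\frac{n}{R^2}.\ } \tag{3}$$
*Given a bound $b(\mu)\le b$, one may instead take $L=\lfloor3b\rfloor+1$. In either case, some deterministic value-adaptive planner satisfies the same bounds.*

By convexity, equation 3 also bounds the divergence to the mixed output law $\mathbb E_\omega\nu_\omega$.

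**Theorem 2** (Lower bound)**.** *For every $1\le R\le n/2$ there is a zero-field ferromagnetic Ising model on $n$ spins, of width at most $1$, such that every planner with at most $R$ rounds has*
$$\mathbb E_\omega D_{\rm KL}(\mu\|\nu_\omega)\ge \frac{e^{-8}}{32}\,\frac n{R^2}.$$

**Proof sketch.** Take disjoint cliques of size $2R$ with couplings $1/(2R)$. At least half the spins in each clique share a round with an earlier spin of that clique. Each of them costs $\Omega(R^{-2})$. Appendix B.4 gives the details.

Since $n$ singleton rounds are exact, the two theorems give the worst-case round count.

**Corollary 1** (Round complexity)**.** *Fix $b\ge1$ and let $0<\varepsilon\le n$. In the worst case over ferromagnets of width at most $b$, the least number of rounds in which a deterministic value-adaptive planner reaches KL error $\varepsilon$ is*
$$\Theta_b\big(\min\{n,\sqrt{n/\varepsilon}\}\big).$$
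*Over all ferromagnets, or all full-support binary MTP2 laws, the same holds up to a factor $O(\log^6(2n/\varepsilon))$.*

The rest of this section develops the upper bound.

### 4.2 A Certificate for a Block

The cost of a coordinate is at most the product of its two gaps. This product is the source of the square in equation 3.

**Lemma 1** (Gap certificate)**.** *Let $i\in B$, $u=m_i$ and $\gamma_s=g_i^s(B\setminus\{i\})$. Then*
$$\iota_i\le\min\Big\{\gamma_0\gamma_1,\ \frac{\gamma_0H(u)}{1-u},\ \frac{\gamma_1H(u)}{u}\Big\}.$$

Blocks with gaps at most $\delta$ thus cost at most $n\delta^2$ in total. We aim to cover $V$ by roughly $1/\delta$ such blocks. The last two bounds handle strongly biased coordinates, for which we control only one gap.

### 4.3 Random Blocks Have Small Gaps

After a random sample has been revealed, the number of ones in a fixed set concentrates. The estimate survives any further adaptive reveals.

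**Lemma 2** (Exponential pinning)**.** *Let $X$ be any random vector in $\{0,1\}^A$, let $M=\sum_{i\in A}X_i$, and let $T$ be an independent $\alpha$-sample of $A$. Let $\mathcal G$ be a $\sigma$-field that determines $T$ and $X_T$. For $|\theta|\le\alpha/4$,*
$$\mathbb E\log\mathbb E\big[e^{\theta(M-\mathbb E[M\mid\mathcal G])}\mid\mathcal G\big]\le\frac{4\theta^2}{\alpha}\min\{\mathbb EM,\ |A|-\mathbb EM\}.$$

Positive dependence converts this concentration into a bound on the gaps.

**Lemma 3** (Response to extreme pinning)**.** *Fix a boundary of an MTP2 law and a set $A\subseteq V$. Put*
$$\Psi(\theta)=\log\mathbb E\big[e^{\theta\sum_{i\in A}(X_i-m_i)}\mid x_S\big].$$
*Let $a\in(0,1)$ and $o=a/(1-a)$. Suppose that every $i\in D\subseteq A$ is unrevealed and has $o_i/o\in[1/4,4]$. For a $p$-sample $C$ of $D$,*
$$\sum_{i\in D}\mathbb E g_i^1(C\setminus\{i\})\le\frac{4o}{p}\Psi\Big(\frac{8p}{a}\Big),\qquad
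\sum_{i\in D}\mathbb E g_i^0(C\setminus\{i\})\le\frac{4}{op}\Psi\Big(-\frac{8p}{1-a}\Big).$$

**Proof sketch.** Conditioning on $X_C=\mathbf 1$ divides by the probability of that event. FKG bounds this probability below by a product of marginals. The average over $C$ then factorizes, and the resulting density is at most an exponential of a linear statistic. See Appendix A.

Together, the lemmas give typical gaps $O(p/\alpha)$, with no dependence on the graph or the temperature.

### 4.4 The Planner

Three difficulties remain. The random sample must itself be unmasked in few rounds. Marginals drift, so coordinates with similar odds may separate. Finally, computing all leave-one-out gaps would take one call per candidate. We handle these by recursion, regrouping and shared probes, respectively.

Fix a speed parameter $r\ge1$, and put $\alpha=(6400L)^{-3}$ and $\ell=\lceil3\log(2R)\rceil$. Every random set below uses fresh coins. Empty blocks count as rounds.

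**Pseudocode 1: $\mathrm{FILL}_r(U)$.** *Input:* a set $U$ of $N$ unrevealed coordinates. If $N=0$, do nothing. Otherwise put
$$\delta=(n/N)^{1/3}/r,\qquad p=2^{-16}\alpha\delta.$$
If $\delta>1/2$, commit $U$ in one round and return; such an invocation is *terminal*. Otherwise:

1. Using the current odds, form the classes $A_k=\{i\in U:2^k\le o_i<2^{k+1}\}$ for $-L\le k<L$. Call the other coordinates of $U$ *frozen* and commit them in one round. If there are none, commit the first coordinate of $U$ alone.
2. Draw an $\alpha$-sample $T$ of $U$. Run $\mathrm{FILL}_r$ on the unrevealed part of $T$.
3. For each $k$ in turn, set $D=A_k$ and $a=2^k/(1+2^k)$. Repeat the following $\lceil16/p\rceil$ times.
   - Remove revealed coordinates from $D$. Then *expel* from $D$ every $i$ whose current odds lie outside $[2^{k-1},2^{k+2}]$.
   - Commit the block $\mathrm{SCREEN}(D,a,p,\delta)$.
4. Run $\mathrm{FILL}_r$ on the unrevealed part of $U$.

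**Pseudocode 2: $\mathrm{SCREEN}(D,a,p,\delta)$.** Let $\Sigma\subseteq\{0,1\}$ contain the symbols of probability at least $\delta$ under $\mathrm{Bernoulli}(a)$.

1. Draw a $p$-sample $C$ of $D$.
2. Independently draw a $\frac12$-sample $C^*$ of $C$ and $2^{-1/\ell}$-samples $C_1,\dots,C_{2\ell^2}$ of $C$.
3. For each $j$ and each $s\in\Sigma$, make one model call with all of $C_j$ hypothetically pinned to $s$.
4. Return the set $B$ of those $i\in C^*$ for which $g_i^s(C_j)\le\delta$ whenever $s\in\Sigma$ and $i\notin C_j$.

Call $i\in B$ a *false pass* if $g_i^s(C^*\setminus\{i\})>\delta$ for some $s\in\Sigma$.

**Lemma 4** (Shared probes)**.** *In one execution of SCREEN, each coordinate is a false pass with probability at most $2e^{-\ell}$.*

**Proof sketch for Theorem 1.** By Lemmas 2 and 3, steps 1–3 reveal or expel at least three quarters of $U$ in expectation. Each expulsion lowers a concave potential of the marginals in expectation. This bounds the expected sum of $N^{1/3}$ over all invocations by $O(Ln^{1/3})$. The expected round count is then $O(L^5r)$, and the main error term is $O(L^2n/r^2)$. A sequence of shrinking time limits enforces the bound $R$ on every trajectory. Appendix B gives the full proof.

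## 5 EXAMPLES AND COMPARISONS

Table 1 compares round counts at a fixed positive KL budget.

| Target class | Worst-case rounds | Source |
|---|---|---|
| Ferromagnets, zero error | $n$ | Anonymous (2027) |
| Binary laws with full support | $\Omega(n/\log n)$ | Wen et al. (2026a, Theorem 18) |
| Ferromagnets and binary MTP2 laws | $\widetilde\Theta(\sqrt n)$ | Corollary 1 |
| The same, with bounded width | $\Theta(\sqrt n)$ | Corollary 1 |

Table 1: **Optimal deterministic value-adaptive planners.** The first row is the exact benchmark. The second shows that positive dependence cannot be dropped.

**Lattices and expanders.** Bounded degree, couplings and fields give bounded width. All such ferromagnets admit $O(\sqrt{n/\varepsilon})$ rounds, including at criticality and under phase coexistence. Flipping a known set of spins extends the bound to balanced signed models, such as bipartite antiferromagnets.

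**Hidden spins.** The leaves of a binary broadcast tree with edge correlation $\theta\in(0,1)$ form an MTP2 law of width at most $\operatorname{artanh}\theta$. Theorem 1 gives $O_\theta(\sqrt{n/\varepsilon})$ rounds on every tree. Wen et al. (2026b) obtain smaller exponents on regular trees below the reconstruction threshold, and above it for $0.02\le\theta\le0.98$. Our bound also covers the threshold and the remaining values of $\theta$.

**The need for planning.** Consider $n/2$ disjoint edges with a fixed positive coupling. Cut a uniformly random order into $R\le n/2$ blocks of prescribed sizes. Each edge falls within one block with probability at least $(n/R-1)/(n-1)\ge1/(2R)$. The error in equation 1 is then $\Omega(n/R)$.

## 6 CONCLUSION

Allowing a fixed KL error lowers the worst-case round count of ferromagnets from $n$ to $\widetilde\Theta(\sqrt n)$. The required blocks can be found from the conditionals themselves, at polylogarithmic overhead.

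The result has limits. Its constants are large, and the probes need accurate conditionals at unlikely contexts, so it is not a guarantee for trained networks. The planner adapts to sampled values, and we do not know whether fixed schedules achieve the same rate. The lower bound concerns deterministic planners and seed-averaged error. It does not exclude a better rate for the mixed output of a randomized planner.

## A PROOFS OF THE BLOCK ESTIMATES

### A.1 Costs and Certificates

*Proof of Proposition 1.* Fix the seed. Each choice depends only on earlier revealed values. A reachable history ending at $(S,x_S)$ therefore occurs exactly on the event $\{X_S=x_S\}$, which proves the first claim. Along the trajectory $(S_t,B_t)_t$ determined by $x$,
$$\frac{\mu(x)}{\nu_\omega(x)}=\prod_t\frac{\mu(x_{B_t}\mid x_{S_t})}{\prod_{i\in B_t}\mu(x_i\mid x_{S_t})}.$$
Given the history, the logarithm of the $t$-th factor has mean $\sum_{i\in B_t}\iota_i$ by the chain rule. Sum over rounds and average over seeds. ∎

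*Proof of Lemma 1.* Let $Z$ be the conditional probability of $X_i=1$ given the boundary and the earlier coordinates of $B$. Then $\mathbb EZ=u$ and $\iota_i=\mathbb E\,\mathrm{kl}(Z\|u)$, where kl is the Bernoulli divergence. By equation 2,
$$-\gamma_0u\le Z-u\le\gamma_1(1-u).$$
Taking the expectation of $(Z-u+\gamma_0u)(\gamma_1(1-u)-Z+u)\ge0$ gives $\operatorname{Var}Z\le\gamma_0\gamma_1u(1-u)$, the inequality of Bhatia & Davis (2000). The first bound follows from $\mathrm{kl}(z\|u)\le(z-u)^2/(u(1-u))$.

Convexity in $z$ also gives
$$\mathrm{kl}(z\|u)\le\frac{(z-u)_+}{1-u}\log\frac1u+\frac{(u-z)_+}{u}\log\frac1{1-u}.$$
Since $\mathbb E(Z-u)_+=\mathbb E(u-Z)_+\le\gamma_0u$, we obtain $\iota_i\le\gamma_0H(u)/(1-u)$. The third bound is symmetric. ∎

### A.2 Pinning and Response

*Proof of Lemma 2.* Let $\lambda\le\alpha/2$ solve $\lambda-\lambda^2/\alpha=\theta$. Since $1-\lambda/\alpha\ge1/2$, we have $|\lambda|\le2|\theta|\le\alpha/2$. Put $\widehat M=\alpha^{-1}\sum_{i\in T}X_i$.

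For $\xi\sim\mathrm{Bernoulli}(\alpha)$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda(1-\xi/\alpha)}\le e^{\lambda^2/\alpha}$. Consequently,
$$\mathbb E\big[e^{\lambda(M-\widehat M)}\mid X\big]\le e^{\lambda^2M/\alpha},\qquad\text{so}\qquad \mathbb Ee^{\theta M-\lambda\widehat M}\le1.$$
The estimator $\widehat M$ is $\mathcal G$-measurable and has mean $\mathbb EM$. Conditioning on $\mathcal G$ and applying Jensen's inequality gives
$$\mathbb E\log\mathbb E[e^{\theta M}\mid\mathcal G]\le\lambda\,\mathbb EM.$$
Subtracting $\theta\,\mathbb EM$ leaves $\lambda^2\mathbb EM/\alpha\le4\theta^2\mathbb EM/\alpha$. The same argument for $\mathbf 1-X$ and $-\theta$ gives the bound with $|A|-\mathbb EM$. ∎

*Proof of Lemma 3.* Let $\rho=\mu(\cdot\mid x_S)$, and define
$$\pi=\mathbb E_C\,\rho(\cdot\mid X_C=\mathbf 1),\qquad Y(x)=p\sum_{i\in D}\frac{x_i-m_i}{m_i}.$$
FKG gives $\rho(X_C=\mathbf 1)\ge\prod_{i\in C}m_i$. Therefore
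$$\frac{\pi(x)}{\rho(x)}\le\mathbb E_C\prod_{i\in C}\frac{x_i}{m_i}=\prod_{i\in D}\Big(1+p\,\frac{x_i-m_i}{m_i}\Big)\le e^{Y(x)}.$$
By Jensen's inequality,
$$\mathbb E_\pi Y\le\log\mathbb E_\pi e^{Y}\le\log\mathbb E_\rho e^{2Y}. \tag{4}$$

For $i\in D$ we have $m_i\ge a/4$, so $\theta=8p/a\ge2p/m_i$. Thus $Y'=\theta\sum_{i\in A}(X_i-m_i)-2Y$ is nondecreasing and has $\rho$-mean zero. FKG and Jensen's inequality give
$$e^{\Psi(\theta)}=\mathbb E_\rho e^{2Y+Y'}\ge\mathbb E_\rho e^{2Y}\,\mathbb E_\rho e^{Y'}\ge\mathbb E_\rho e^{2Y}. \tag{5}$$

Splitting according to whether $i\in C$, and using $g_i^1\le1$,
$$\mathbb E_\pi X_i-m_i=(1-m_i)\big(p+(1-p)\,\mathbb Eg_i^1(C\setminus\{i\})\big)\ge(1-m_i)\,\mathbb Eg_i^1(C\setminus\{i\}).$$
Since $o_i\le4o$, it follows that $\mathbb E_\pi Y\ge\frac p{4o}\sum_{i\in D}\mathbb Eg_i^1(C\setminus\{i\})$. Equations 4 and 5 now prove the first bound. Complementing all bits proves the second. ∎

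### A.3 Shared Probes

*Proof of Lemma 4.* Condition on the boundary and on $C$. Fix $i\in C$ and $s\in\Sigma$. The family
$$\mathcal E=\{E\subseteq C\setminus\{i\}:g_i^s(E)>\delta\}$$
is closed under supersets. Put $u=\Pr(C_1\setminus\{i\}\in\mathcal E)$.

The set $C^*\setminus\{i\}$ has the law of the intersection of $\ell$ independent copies of $C_1\setminus\{i\}$. If that intersection belongs to $\mathcal E$, so does every copy. Hence $\Pr(C^*\setminus\{i\}\in\mathcal E)\le u^\ell$.

Each $C_j$ omits $i$ and belongs to $\mathcal E$ with probability $(1-2^{-1/\ell})u\ge u/(2\ell)$. Any such $C_j$ excludes $i$ from $B$. These $2\ell^2$ events are independent of one another and of $C^*$. A false pass through $s$ therefore has probability at most $u^\ell e^{-\ell u}\le e^{-\ell}$. Sum over $s$. ∎

## B PROOFS OF THE SQUARE-ROOT LAW

All expectations refer to the reference run. In B.1 and B.2 we condition on the history at the start of the invocation under discussion. Step 1 reveals at least one coordinate, so both recursive inputs are strictly smaller than $U$. The procedure therefore reveals all of $U$ within a bounded number of operations, and optional stopping applies.

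### B.1 Progress in One Invocation

**Lemma 5.** *In a nonterminal invocation, the expected number of coordinates of $U$ that are revealed before step 4, or expelled in its own step 3, is at least $3N/4$.*

*Proof.* Frozen coordinates are revealed. Fix a class $A=A_k$, with its parameter $a$ and $o=a/(1-a)$. At the start of the invocation, each $i\in A$ has $m_i\le2a$ and $1-m_i\le1-a$. Thus $M=\sum_{i\in A}X_i$ satisfies
$$\min\{\mathbb EM,\ |A|-\mathbb EM\}\le4a(1-a)|A|.$$

Let $D_t$ be the input to the $t$-th execution of SCREEN for this class, and let $B_t$ be its output. The history before this execution determines $T\cap A$ and $X_{T\cap A}$. Moreover, $T\cap A$ is an $\alpha$-sample of $A$ independent of $X$.

If $1\in\Sigma$, then $a\ge\delta$, so $8p/a\le\alpha/4$. Apply Lemma 3 at the current boundary, and average using Proposition 1 and Lemma 2:
$$\mathbb E\sum_{i\in D_t}g_i^1(C\setminus\{i\})\le\frac{4o}p\cdot\frac4\alpha\Big(\frac{8p}a\Big)^2\cdot4a(1-a)|A|=\frac{2^{12}p}{\alpha}|A|=\frac{\delta|A|}{16}.$$
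If $0\in\Sigma$, the same bound holds for $g_i^0$.

Call $i\in D_t$ *bad* if $g_i^s(C\setminus\{i\})>\delta$ for some $s\in\Sigma$. By Markov's inequality, the expected number of bad coordinates is at most $|A|/8$. Given the history, the event $i\in C^*$ has probability $p/2$ and is independent of $C\setminus\{i\}$. A coordinate of $C^*$ that is not bad passes every test, because gaps are monotone. Hence
$$\mathbb E|B_t|\ge\frac p2\Big(\mathbb E|D_t|-\frac{|A|}8\Big).$$

The sets $D_t$ decrease, and the blocks $B_t$ are disjoint subsets of $A$. Summing over the $\lceil16/p\rceil$ repetitions shows that the last $D_t$ has expected size at most $|A|/4$. Every other coordinate of $A$ has been revealed or expelled. Sum over the classes. ∎

### B.2 The Size of the Recursion

Put $\eta=2^{-L}$ and
$$w(u)=1+\frac1L\log\frac{(u+\eta)(1-u+\eta)}{\eta},\qquad 0\le u\le1.$$
This function is concave and takes values in $[1,2]$. The *weight* of an invocation is $W=\sum_{i\in U}w(m_i)$, evaluated at its start. Thus $N\le W\le2N$.

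**Lemma 6.** *The expected sum of $N^{1/3}$ over an invocation of weight $W$ and all its descendants is at most $6400LW^{1/3}$.*

*Proof.* We use induction on $N$, uniformly over boundaries. Empty and terminal invocations satisfy the claim. Otherwise, let $W_2$ and $W_4$ be the weights of the invocations in steps 2 and 4. Each $w(m_i)$ is a supermartingale and $T$ is a fresh $\alpha$-sample, so
$$\mathbb EW_2\le\alpha W. \tag{6}$$

To bound $W_4$, put $d(t)=t-1-\log t\ge0$. For $u,z\in[0,1]$,
$$w(u)+w'(u)(z-u)-w(z)=\frac1L\left[d\Big(\frac{z+\eta}{u+\eta}\Big)+d\Big(\frac{1-z+\eta}{1-u+\eta}\Big)\right]. \tag{7}$$
Suppose that $i$ starts with marginal $u$ and is expelled by this invocation with marginal $z$. Its odds have changed by a factor of at least $2$. Hence one of $z/u$ and $(1-z)/(1-u)$ differs from $1$ by at least $1/4$. Since $i$ was not frozen, $u$ and $1-u$ are at least $\eta/2$. One argument of $d$ in equation 7 therefore differs from $1$ by at least $1/12$. The right side is then at least $1/(400L)$.

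Stop the martingale $m_i$ at this expulsion, or at the end of step 3 if there is none. The linear term in equation 7 has mean zero. After the stopping time, $w(m_i)$ remains a supermartingale. So, at the end of step 3,
$$\mathbb Ew(m_i)\le w(u)-\frac{\Pr(i\text{ is expelled})}{400L}.$$
A revealed coordinate is omitted from $W_4$, which removes a term of size at least $1$. Lemma 5 and $N\ge W/2$ now give
$$\mathbb EW_4\le W-\frac{3N}{1600L}\le\Big(1-\frac3{3200L}\Big)W. \tag{8}$$

By the induction hypothesis, Jensen's inequality and equations 6 and 8, the expected sum is at most
$$W^{1/3}+6400L\Big(\frac1{6400L}+1-\frac1{3200L}\Big)W^{1/3}=6400LW^{1/3}.$$
Here we used $(1-t)^{1/3}\le1-t/3$. ∎

### B.3 Rounds, Error and Model Calls

*Proof of Theorem 1.* Call a committed coordinate *exceptional* if it is frozen or a false pass, and *regular* otherwise.

**Cost of a regular coordinate.** We claim that $\iota_i\le80L\delta^2$, where $\delta$ belongs to the invocation that commits $i$. In a terminal invocation, $\iota_i\le1\le4\delta^2$. A singleton block has zero cost. In step 3, monotonicity gives $g_i^s(B\setminus\{i\})\le\delta$ for all $s\in\Sigma$. The set $\Sigma$ is nonempty because $\delta\le1/2$.

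If $\Sigma=\{0,1\}$, Lemma 1 gives $\iota_i\le\delta^2$. If $\Sigma=\{0\}$, then $a<\delta\le1/2$. The odds window gives $2^{-L-2}\le m_i\le4\delta$ and $1-m_i\ge1/5$. Using $H(u)\le u\log(e/u)$ in Lemma 1,
$$\iota_i\le5\delta H(m_i)\le20\delta^2\big(1+(L+2)\log2\big)\le80L\delta^2.$$
The case $\Sigma=\{1\}$ is symmetric.

**One complete run.** Start $\mathrm{FILL}_r$ on all unrevealed coordinates at any boundary. Lemma 6 gives $\mathbb E\sum N^{1/3}=O(Ln^{1/3})$, where the sum is over nonempty invocations. For each of them,
$$\frac1\delta=\frac{r}{n^{1/3}}N^{1/3},\qquad N\delta^2=\frac{n^{2/3}}{r^2}N^{1/3}.$$
A nonterminal invocation performs $1+2L\lceil16/p\rceil=O(L^4/\delta)$ rounds of its own. Its terminal children add at most two rounds, and a terminal root takes one. Consequently, for a universal $K_1\ge1$ and every $r\ge1$,
$$\mathbb E[\text{rounds}]\le K_1L^5r,\qquad\mathbb E\sum_{i\text{ regular}}\iota_i\le K_1L^2\frac n{r^2}. \tag{9}$$

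**A bound on every trajectory.** Set $r_j=R/(5K_1L^5j^2)$. Make attempts $j=1,2,\dots$ until everything is revealed, keeping all committed values.

- If $r_j\ge1$, run $\mathrm{FILL}_{r_j}$ on the unrevealed set, interrupting it after $\lfloor2K_1L^5r_j\rfloor$ rounds.
- If $r_j<1$, commit everything that remains in one round. This costs at most $n\le K_1L^2n/r_j^2$.

If $r_1<1$, there is only one round. Otherwise $R\ge5$, and the number of rounds is at most $\frac{2R}5\cdot\frac{\pi^2}6+1\le R$.

By equation 9 and Markov's inequality, each attempt finishes with conditional probability at least $1/2$. Attempt $j$ is therefore reached with probability at most $2^{1-j}$. Costs are nonnegative, so an interrupted attempt costs no more than its completion would. Hence
$$\mathbb E\sum_{i\text{ regular}}\iota_i\le\sum_{j\ge1}2^{1-j}K_1L^2\frac n{r_j^2}=25K_1^3L^{12}\frac n{R^2}\sum_{j\ge1}2^{1-j}j^4.$$
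The last series converges.

**Exceptional coordinates.** By Lemma 4, the expected number of false passes is at most $2nRe^{-\ell}\le n/R^2$. Each costs at most $1$.

If $L=\lceil3\log_2(2R)\rceil$, a frozen coordinate costs at most $H(2^{-L})\le H((2R)^{-3})\le R^{-2}$. Each coordinate is committed once, so these costs total at most $n/R^2$. If $L=\lfloor3b\rfloor+1$, all odds lie in $[e^{-2b},e^{2b}]\subset(2^{-L},2^L)$, and no coordinate is ever frozen. Proposition 1 now proves equation 3.

**Calls and derandomization.** A round uses one call at the actual boundary and at most $4\ell^2$ probes. The total is $O(R\log^2(2R))$.

Finally, some seed has divergence at most the mean. Fix that seed and skip empty rounds. Replaying the procedure recovers its history from any reachable boundary, so the result is a deterministic value-adaptive planner. ∎

### B.4 The Lower Bound

*Proof of Theorem 2.* Put $k=2R$. Take $\lfloor n/k\rfloor$ disjoint $k$-cliques with couplings $J=1/k$ and zero fields, and leave the other vertices isolated. The width is less than $1$.

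We first bound the dependence of two unrevealed spins $\sigma_i,\sigma_j$ in one clique, following the one-edge case of Anonymous (2027, Lemma 3). Given all other spins, their law is
$$Z^{-1}\exp(J\sigma_i\sigma_j+f_i\sigma_i+f_j\sigma_j),\qquad |f_i|,|f_j|\le\frac{k-2}k.$$
Here $Z\le4e^2$, so their covariance is
$$\frac{4(e^{2J}-e^{-2J})}{Z^2}\ge\frac{e^{-4}}k.$$
Their conditional means are nondecreasing functions of the other spins. By FKG and the law of total covariance, the same lower bound holds at every boundary where both are unrevealed.

The total variation distance between their joint law and the product of its marginals is half their covariance. Pinsker's inequality gives
$$I(X_i;X_j\mid x_S)\ge\frac{e^{-8}}{2k^2}=\frac{e^{-8}}{8R^2}.$$

On any trajectory with at most $R$ rounds, at least $k-R=R$ coordinates of each clique are preceded in their block by a coordinate of the same clique. Each has cost at least $e^{-8}/(8R^2)$. There are at least $R\lfloor n/k\rfloor\ge n/4$ such coordinates. Proposition 1 completes the proof. ∎
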